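\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\hQ}{\widehat{\mathbf{Q}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\tin}{\mathtt{in}}
\newcommand{\tout}{\mathtt{out}}
\newcommand{\cl}{\underline{\mathfrak{c}}}
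\newcommand{\cu}{\overline{\mathfrak{c}}}
\newcommand{\InErr}{\mathsf{InErr}(\tau)}
\newcommand{\OutErr}{\mathsf{OutErr}(\tau)}

\begin{document}

\title{Coverage of Synthetic Control Prediction Intervals\\ with Staggered Treatment Adoption: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the main coverage theorem of Cattaneo, Feng, Palomba, and Titiunik, with the same hypotheses and constants. The proof compares a simulated critical value with its infeasible counterpart by finding one vector at which the two underlying optimization problems can be compared directly. The only analytic inputs for this step are a one-dimensional Gaussian integral and the Cauchy--Schwarz inequality. Truncated optimization problems, intermediate quantiles, Kullback--Leibler divergence, and Pinsker's inequality are not needed. The same argument lowers the bound on the coverage lost to covariance estimation.
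\end{abstract}

\section{Introduction}

A synthetic control (SC) predicts the untreated outcome of a treated unit by a weighted combination of donor units \citep{AG03}. \citet*{CFPT}, henceforth CFPT, construct prediction intervals for SC predictions when several units adopt a treatment at different dates. They bound the error due to estimating the weights by simulating a constrained optimization problem with Gaussian input. The constraint set and the covariance matrix of that problem are unknown and must be estimated. Their main result, Theorem 1, bounds in finite samples the coverage lost through these substitutions.

We give a simpler proof of that theorem. The task is to show that a simulated quantile $\cu^\star$ of a value function $\overline h^\star$ is at least an infeasible quantile $\cu$ of another value function $\overline h$. It is enough to find \textit{one} vector $\bg$ with
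\begin{equation}\label{eq:idea}
\cu\leq\overline h(\bg)\leq\overline h^\star(\bg)\leq\cu^\star.
\end{equation}
For a Gaussian $\bg$, the failure probabilities of these three inequalities sum to less than one, so such a vector exists. The first two probabilities are read off from a definition and from the hypotheses. The third is bounded by a second-moment calculation, which we give in full.

\subsection{Related Literature}

The closest earlier argument, and the simplest one we know, is that of \citet*[Theorem 2 and Section SA-2.4]{CFT21} for a single treated unit. CFPT defer their proof to a supplement, which as we recall adapts this argument. We did not have that supplement at hand, so our comparison refers to the 2021 proof. That proof truncates the optimization problems to a ball, compares two Gaussian laws through Pinsker's inequality, and passes through the truncated problems in a chain of inequalities.

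We retain its starting point, which is to bound a data-dependent critical value by an infeasible one at a shifted level. This device is familiar from bootstrap theory \citep[e.g.,][]{CCK13}. We also retain the closing union bound over in-sample and out-of-sample errors \citep[Lemma 1]{CFT21}. The work in between is simplified in two respects: (i) display \eqref{eq:idea} replaces the truncated problems and the comparisons among their distributions, so the only optimization problems and quantiles in the proof are those in the statement; and (ii) Cauchy--Schwarz replaces the information-theoretic step.

The tools behind (ii) are classical. Applying Cauchy--Schwarz to a centered likelihood ratio is the idea of \citet{H50} and \citet{CR51}, and second moments of Gaussian likelihood ratios are standard in minimax theory for covariance matrices \citep[e.g.,][]{CZ12}. The uniform bound $r/2$ in Lemma \ref{lem:gauss} below is also known: \citet[proof of Theorem 1.1]{DMR18} derive it from Pinsker's inequality, the Gaussian Kullback--Leibler formula, and an estimate for the logarithm. The second-moment route keeps a factor that is small for tail events, which yields Corollary \ref{coro:sharp}.

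\subsection{Paper Organization}

Sections \ref{sec:framework} and \ref{sec:uq} recall the setting and the intervals of CFPT. Section \ref{sec:theory} states the results and explains how each condition is used, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix, and none of them invokes a result from the papers cited above.

\section{Basic Framework}\label{sec:framework}

The vector $\mathbf{A}$ stacks the pre-treatment features of the treated units. The matrix $\bZ=(\mathbf{B},\mathbf{C})$, with $d$ columns, holds the corresponding donor features and covariates. The object to be predicted is a random variable $\tau$, such as a treatment effect or an average of effects over units or periods. It comes with a predictor vector $\bp_\tau\in\R^d$, and inference is conditional on $\sH=\sigma(\mathbf{B},\mathbf{C},\bp_\tau)$. Adoption dates matter only for how these arrays are assembled.

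For a given symmetric matrix $\bV$ and constraint set $\mathcal{W}\times\mathcal{R}\subseteq\R^d$, let
\begin{equation}\label{eq:weights}
\begin{aligned}
\widehat\bbeta&\in\operatorname*{arg\,min}_{\bbeta\in\mathcal{W}\times\mathcal{R}}\;(\mathbf{A}-\bZ\bbeta)'\bV(\mathbf{A}-\bZ\bbeta),\\
\bbeta_0&=\operatorname*{arg\,min}_{\bbeta\in\mathcal{W}\times\mathcal{R}}\;\E\big[(\mathbf{A}-\bZ\bbeta)'\bV(\mathbf{A}-\bZ\bbeta)\,\big|\,\sH\big].
\end{aligned}
\end{equation}
The prediction $\widehat\tau$ is a linear combination of observed outcomes minus $\bp_\tau'\widehat\bbeta$. Its error splits as
\begin{equation}\label{eq:split}
\widehat\tau-\tau=\InErr+\OutErr,\qquad \InErr=-\bp_\tau'(\widehat\bbeta-\bbeta_0),
\end{equation}
where $\OutErr$ is the error that would remain if $\bbeta_0$ were known. We also use the $\sH$-measurable quantities
\[
\hQ=\bZ'\bV\bZ,\qquad
\bSigma=\V\big[\bZ'\bV(\mathbf{A}-\bZ\bbeta_0)\,\big|\,\sH\big],\qquad
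\Delta=(\mathcal{W}\times\mathcal{R})-\bbeta_0.
\]

\section{Uncertainty Quantification}\label{sec:uq}

We say that an event $F$ \textit{holds with losses} $(\epsilon,\pi)$ if
\[
\P\big\{\P(F\mid\sH)\geq1-\epsilon\big\}\geq1-\pi.
\]
Fix $\alpha_\tin,\alpha_\tout\in(0,1)$. The CFPT interval is
\[
\mathcal{I}=\big[\,\widehat\tau-\overline M_\tin-\overline M_\tout,\;\widehat\tau-\underline M_\tin-\underline M_\tout\,\big],
\]
with one pair of bounds for each term in \eqref{eq:split}.

\subsection{In-Sample Uncertainty Quantification}

Let the covariance matrix $\widehat\bSigma$ and the set $\Delta^\star$ be data-based substitutes for $\bSigma$ and $\Delta$. For $\bg\in\R^d$, put
\[
\cM(\bg)=\{\bdelta\in\Delta:\bdelta'\hQ\bdelta\leq2\bg'\bdelta\},\qquad
\underline h(\bg)=\inf_{\bdelta\in\cM(\bg)}-\bp_\tau'\bdelta,\qquad
\overline h(\bg)=\sup_{\bdelta\in\cM(\bg)}-\bp_\tau'\bdelta.
\]
Define $\cM^\star$, $\underline h^\star$, and $\overline h^\star$ by the same formulas with $\Delta^\star$ in place of $\Delta$. Let
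\[
\bG\mid\sH\sim\mu:=\mathsf{N}(\mathbf{0},\bSigma),\qquad
\bG^\star\mid\mathsf{Data}\sim\mu^\star:=\mathsf{N}(\mathbf{0},\widehat\bSigma).
\]
The infeasible critical values $\cl(u)$ and $\cu(u)$ are the $u$-quantiles of $\underline h(\bG)$ and $\overline h(\bG)$ given $\sH$. The simulated ones, $\cl^\star(u)$ and $\cu^\star(u)$, are the $u$-quantiles of $\underline h^\star(\bG^\star)$ and $\overline h^\star(\bG^\star)$ given the data. The in-sample bounds are
\[
\underline M_\tin=\cl^\star(\alpha_\tin/2),\qquad \overline M_\tin=\cu^\star(1-\alpha_\tin/2).
\]

\begin{remark}[Quantiles and Measurability]\label{rem:quantile}
All we use about a $u$-quantile $c$ of $X$ is that $\P(X<c)\leq u$ and $\P(X>c)\leq1-u$. This allows atoms, infinite values, and any choice among multiple quantiles. In the same sense, $-c$ is a $(1-u)$-quantile of $-X$.

For any $S\subseteq\R^d$, the set $\{\bg:\cM(\bg)\subseteq S\}=\bigcap_{\bdelta\in\Delta\setminus S}\{\bg:2\bg'\bdelta<\bdelta'\hQ\bdelta\}$ is convex \citep[cf.][Lemma 2]{CFT21}, and hence Lebesgue measurable. The same holds for $\cM^\star$. Taking $S$ to be a half-space shows that the four value functions are Lebesgue measurable.
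\end{remark}

\subsection{Out-of-Sample Uncertainty Quantification}

Let $m=\E[\OutErr\mid\sH]$. Conditional sub-Gaussianity of $\OutErr-m$ with parameter $\sigma_\sH$ is used, as in CFPT, in the form
\[
\P\big(|\OutErr-m|>t\sigma_\sH\,\big|\,\sH\big)\leq2e^{-t^2/2},\qquad t>0.
\]
The out-of-sample bounds are $\underline M_\tout=m-t\sigma_\sH$ and $\overline M_\tout=m+t\sigma_\sH$ with $t=\sqrt{2\log(2/\alpha_\tout)}$, so that
\begin{equation}\label{eq:out}
\P\big(\OutErr\notin[\underline M_\tout,\overline M_\tout]\,\big|\,\sH\big)\leq\alpha_\tout.
\end{equation}

\section{Theoretical Foundations}\label{sec:theory}

The following is Theorem 1 of CFPT in the notation above. Here $\|\cdot\|_{\mathtt F}$ is the Frobenius norm, and $\cB$ is the closed ball of radius $\varpi_\delta^\star$ about the origin in any $\ell_p$ norm, $p\geq1$. The radius and all subscripted $\epsilon$'s and $\pi$'s are finite non-negative constants.

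\begin{thm}[CFPT]\label{thm:main}
Let $\mathcal{W}$ and $\mathcal{R}$ be convex, let the minimizers in \eqref{eq:weights} exist, and let $\epsilon_{\gamma,1}^\star\in[0,1/4]$. Suppose that:
\begin{enumerate}[label=\normalfont(\roman*),noitemsep]
\item for each $\alpha_0\in(0,1)$, $\InErr\in[\cl(\alpha_0),\cu(1-\alpha_0)]$ holds with losses $(2\alpha_0+\epsilon_\gamma,\pi_\gamma)$;
\item $\cM(\bG)\subseteq\cB$ holds with losses $(\epsilon_\delta^\star,\pi_\delta^\star)$;
\item $\Delta\cap\cB\subseteq\Delta^\star$ holds with losses $(\epsilon_\Delta^\star,\pi_\Delta^\star)$;
\item $\|\bSigma^{-1/2}\widehat\bSigma\bSigma^{-1/2}-\mathbf{I}_d\|_{\mathtt F}\leq2\epsilon_{\gamma,1}^\star$ holds with losses $(\epsilon_{\gamma,2}^\star,\pi_\gamma^\star)$;
\item given $\sH$, $\OutErr-m$ is sub-Gaussian with parameter $\sigma_\sH$.
\end{enumerate}
Then $\tau\in\mathcal{I}$ holds with losses $(\alpha_\tin+\alpha_\tout+\epsilon,\pi)$, where
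\[
\epsilon=\epsilon_\gamma+2\epsilon_{\gamma,1}^\star+\epsilon_{\gamma,2}^\star+2\epsilon_\delta^\star+\epsilon_\Delta^\star,\qquad
\pi=\pi_\gamma+\pi_\gamma^\star+\pi_\delta^\star+\pi_\Delta^\star.
\]
\end{thm}

\subsection{Discussion of the Conditions}

Conditions (i) and (v) enter only in the final union bound. The others serve to produce the vector in \eqref{eq:idea}.

\begin{itemize}[leftmargin=*]
\item \textbf{Conditions (ii) and (iii)}. If $\cM(\bg)\subseteq\cB$ and $\Delta\cap\cB\subseteq\Delta^\star$, then $\cM(\bg)\subseteq\cM^\star(\bg)$, because both sets impose the same quadratic inequality. This gives the middle inequality in \eqref{eq:idea}.

\item \textbf{Condition (iv)}. By the definition of a quantile, the last inequality in \eqref{eq:idea} fails with $\mu^\star$-probability at most $\alpha_\tin/2$. The next lemma turns this into a bound under $\mu$.
\end{itemize}

\begin{lem}\label{lem:gauss}
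Let $\bSigma$ be positive definite and $r:=\|\bSigma^{-1/2}\widehat\bSigma\bSigma^{-1/2}-\mathbf{I}_d\|_{\mathtt F}\leq1/2$. Then, for every Lebesgue measurable $S\subseteq\R^d$,
\[
|\mu^\star(S)-\mu(S)|\leq r\sqrt{\mu(S)(1-\mu(S))}\leq r/2.
\]
\end{lem}

\subsection{A Smaller Coverage Loss}

Theorem \ref{thm:main} needs only the bound $r/2$. Since the lemma is applied to a tail event, its first inequality gives more.

\begin{coro}\label{coro:sharp}
Theorem \ref{thm:main} remains true when the term $2\epsilon_{\gamma,1}^\star$ in $\epsilon$ is multiplied by $\min\{1,\sqrt{2\alpha_\tin}+4\epsilon_{\gamma,1}^\star\}$.
\end{coro}

For instance, with $\alpha_\tin=0.05$ and $\epsilon_{\gamma,1}^\star=0.01$, this term falls from $0.02$ to less than $0.0072$.

\section{Conclusion}\label{sec:conclusion}

We derived the coverage theorem of CFPT from a comparison of two optimization problems at a single vector and a Gaussian second moment. The hypotheses and the interval are unchanged. Any primitive conditions that verify (i)--(v) therefore apply as before, and they also deliver the bound in Corollary \ref{coro:sharp}.

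\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:gauss}}

Apply $\bSigma^{-1/2}$ and then a rotation, so that $\mu=\mathsf{N}(\mathbf{0},\mathbf{I}_d)$ and $\mu^\star=\mathsf{N}(\mathbf{0},\operatorname{diag}(1+\lambda_j))$ with $\sum_j\lambda_j^2=r^2\leq1/4$. The density ratio $L=d\mu^\star/d\mu$ has $\E_\mu L=1$ and
\[
\E_\mu L^2
=\prod_{j=1}^d\int_\R\frac{\exp\big(-\frac{1-\lambda_j}{1+\lambda_j}\frac{x^2}{2}\big)}{(1+\lambda_j)\sqrt{2\pi}}\,dx
=\prod_{j=1}^d(1-\lambda_j^2)^{-1/2}
\leq(1-r^2)^{-1/2}\leq1+r^2.
\]
The two inequalities use $\prod_j(1-\lambda_j^2)\geq1-\sum_j\lambda_j^2$ and $(1-r^2)(1+r^2)^2=1+r^2(1-r^2-r^4)\geq1$. Thus $\V_\mu[L]\leq r^2$. Since $\mu^\star(S)-\mu(S)=\operatorname{Cov}_\mu(L,\mathbf{1}_S)$ and $\V_\mu[\mathbf{1}_S]=\mu(S)(1-\mu(S))\leq1/4$, Cauchy--Schwarz gives the result. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $a=\alpha_\tin/2+\epsilon_{\gamma,1}^\star+\epsilon_\delta^\star$. If $a\geq1/2$ the claim is vacuous, so assume $a<1/2$ and fix $\alpha_0\in(a,1/2)$. Let $H\in\sH$ be the event on which the four conditional probability bounds in (i)--(iv) hold, with (i) taken at this $\alpha_0$. Then $\P(H)\geq1-\pi$. Let $D$ be the event that the inclusion in (iii) and the norm inequality in (iv) are both true.

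\medskip\noindent\textit{Step 1: One vector.} Fix a realization of the data in $H\cap D$. Then
\begin{align}
\mu\{\bg:\overline h(\bg)<\cu(1-\alpha_0)\}&\leq1-\alpha_0,\notag\\
\mu\{\bg:\cM(\bg)\not\subseteq\cB\}&\leq\epsilon_\delta^\star,\notag\\
\mu\{\bg:\overline h^\star(\bg)>\overline M_\tin\}&\leq\alpha_\tin/2+\epsilon_{\gamma,1}^\star.\label{eq:third}
\end{align}
The first line is the definition of a quantile, and the second is (ii). The third is Lemma \ref{lem:gauss} with $r\leq2\epsilon_{\gamma,1}^\star\leq1/2$, applied to a set of $\mu^\star$-measure at most $\alpha_\tin/2$.

The right-hand sides sum to $1-\alpha_0+a<1$, so some $\bg$ lies in none of the three sets. For this $\bg$ we have $\cM(\bg)\subseteq\Delta\cap\cB\subseteq\Delta^\star$. Hence $\cM(\bg)\subseteq\cM^\star(\bg)$, and
\[
\cu(1-\alpha_0)\leq\overline h(\bg)\leq\overline h^\star(\bg)\leq\overline M_\tin.
\]
By Remark \ref{rem:quantile}, the same argument with $-\bp_\tau$ in place of $\bp_\tau$ gives $-\cl(\alpha_0)\leq-\underline M_\tin$.

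\medskip\noindent\textit{Step 2: Union bound.} By Step 1 and \eqref{eq:split}, on $H$ we have $\tau\in\mathcal{I}$ unless $\InErr\notin[\cl(\alpha_0),\cu(1-\alpha_0)]$, or $D$ fails, or $\OutErr\notin[\underline M_\tout,\overline M_\tout]$. By (i), (iii), (iv), and \eqref{eq:out},
\[
\P(\tau\notin\mathcal{I}\mid\sH)\leq(2\alpha_0+\epsilon_\gamma)+(\epsilon_\Delta^\star+\epsilon_{\gamma,2}^\star)+\alpha_\tout
\]
almost surely on $H$, and thus with probability at least $1-\pi$. The random variable on the left does not depend on $\alpha_0$, and its distribution function is right-continuous. We may therefore let $\alpha_0\downarrow a$, and the right-hand side becomes $\alpha_\tin+\alpha_\tout+\epsilon$. \qed

\subsection{Proof of Corollary \ref{coro:sharp}}

Write the left-hand side of \eqref{eq:third} as $x^2$ with $x\geq0$. Lemma \ref{lem:gauss} gives $x^2\leq\alpha_\tin/2+rx$, and so $x\leq\sqrt{\alpha_\tin/2}+r$. Substituting back and using $r\leq2\epsilon_{\gamma,1}^\star$,
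\[
x^2\leq\alpha_\tin/2+\epsilon_{\gamma,1}^\star\big(\sqrt{2\alpha_\tin}+4\epsilon_{\gamma,1}^\star\big).
\]
Thus \eqref{eq:third} and its analogue for $-\bp_\tau$ hold with $\epsilon_{\gamma,1}^\star$ multiplied by the stated factor. Make the same change in $a$ and repeat the preceding proof. \qed

\end{document}
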